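\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\K}{\mathbb{K}}
\newcommand{\btop}{\beta_{\mathrm{top}}}
\newcommand{\gr}{\operatorname{gr}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Top-degree path homology of pruned feedforward networks: a sharp threshold at width five}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The top path Betti number of a fully-connected feedforward network is a product with one factor per layer. We determine the widths at which a formula of this kind survives arbitrary pruning, for networks without skip connections. If every layer has at most four nodes, the top Betti number is given by a product of $51\times51$ integer matrices, one for each pair of adjacent layers. It is independent of the coefficient field and computable in polynomial time. With five nodes per layer, no formula with matrices of any fixed size exists over any field, and the answer can depend on any prescribed prime characteristic. In characteristic zero, already at width five, deciding whether the top homology is nonzero is NP-hard and computing its rank is \#P-hard. The proofs identify the addition of a layer with a Coxeter functor on systems of subspaces.
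\end{abstract}

\section{Introduction}

Many of the connections in a trained neural network can often be removed with little loss of accuracy \cite{han,frankle}. What remains is a layered directed graph, and one would like invariants that compare it with the architecture it came from. Path homology \cite{glmy} is a natural candidate. It respects the direction of the edges, it has a persistent version \cite{cm}, and in its top degree it is built from the paths that run all the way from input to output.

Chowdhury, Gebhart, Huntsman and Yutin \cite{cghy} computed the reference value for such comparisons. The reduced path homology of a fully-connected network with layers of sizes $n_1,\dots,n_L$ lies entirely in the top degree $L-1$, where it has rank $\prod_i(n_i-1)$. They asked whether a K\"unneth formula explains this product. They also followed the Betti numbers of a trained network as its small weights were deleted, and proposed doing the same on moving windows of layers. This leads to two questions. Can the top Betti number of a \emph{pruned} network still be assembled from its layers, one factor at a time? Can it be computed efficiently when the network is deep?

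The number of input--output paths can be exponential in the depth even when the width is fixed. Still, a network of fixed width is a long thin strip, and many graph invariants can be computed on strips by transfer matrices. One might therefore expect positive answers at every fixed width. We show that such transfer matrices exist exactly up to width four.

\subsection{Contributions and statement of results}

A \emph{network} $G$ of \emph{depth} $L$ is a digraph whose vertices are partitioned into layers $K_1,\dots,K_L$, with every edge going from some $K_i$ to $K_{i+1}$. Any set of such edges is allowed. The \emph{width} is $\max_i|K_i|$. We write $\btop(G;\K)$ for the dimension of the reduced path homology of $G$ in degree $L-1$ over a field $\K$.

Let $[w]=\{1,\dots,w\}$. If $L\ge2$, isolated vertices do not affect $\btop$, so in a network of width at most $w$ we may identify every layer with $[w]$. The network is then a sequence of edge sets $E_1,\dots,E_{L-1}\subseteq[w]\times[w]$. A \emph{product formula} for width $w$ over $\K$ consists of complex square matrices $A(E)$ of one fixed size, indexed by the sets $E\subseteq[w]\times[w]$, together with vectors $\ell$ and $r$, such that
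\begin{equation}\label{eq:product}
\btop(G;\K)=\ell^{\mathsf T}A(E_{L-1})\cdots A(E_1)\,r
\end{equation}
for all these networks, of every depth $L\ge2$.

\begin{theorem}\label{thm:four}
There is a product formula for width four, with integer vectors and $51\times51$ integer matrices, that holds over all fields simultaneously. Hence the top Betti number of a network of width at most four does not depend on the field, and it can be computed with $O(L)$ arithmetic operations on integers of $O(L)$ bits.
\end{theorem}

One more node per layer changes the situation completely.

\begin{theorem}\label{thm:five}
\leavevmode
\begin{enumerate}
\item[(a)] There is no product formula for width five over any field.
\item[(b)] For every prime $p$ there is a network $G$ of width at most five and depth $O(\log p)$ with $\btop(G;\mathbb Q)=0$ and $\btop(G;\mathbb F_p)=1$.
\item[(c)] Let $\K$ have characteristic zero. Given positive integers $a_1,\dots,a_n,t<2^b$, one can construct in polynomial time a network $G$ of width at most five and depth $O(nb)$ with
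\[
\btop(G;\K)=\#\Big\{I\subseteq[n]:\sum_{i\in I}a_i=t\Big\}.
\]
Hence, for width at most five and characteristic zero, deciding whether $\btop\neq0$ is NP-hard and computing $\btop$ is \#P-hard.
\end{enumerate}
\end{theorem}

The position of the threshold has an algebraic explanation. The top cycles of a network form a vector space with one distinguished subspace for each output node. Adding a layer takes intersections of these subspaces and then applies the Coxeter functor of Gelfand and Ponomarev \cite{gp}. The classification of four subspaces is a tame problem, while that of five is wild. This alone implies neither theorem, since the spaces have exponential dimension and a layer can perform only finitely many operations on them. The proofs determine what those operations can do.

\section{Related Work}

In any fixed degree, path homology is computable in polynomial time, with an exponent that grows with the degree \cite{cm}. A faster algorithm is known in degree one \cite{dlw}. The work closest to ours is that of Zhu and Chi \cite{zc}, who compute the top homology of an arbitrary network layer by layer. Their algorithm works with matrix representations of the cycle spaces. These spaces can have dimension $2^L$ already at width three, so this does not give a polynomial bound. Our Proposition~\ref{prop:layer} restates their recursion, which extends a step in \cite{cghy}, in the language of subspaces.

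On the side of lower bounds, Russold \cite{russold} recently proved that nonvanishing of path homology is NP-hard, and that its rank is \#P-hard, when the degree is part of the input. His digraphs are transitive and come from posets built with one cone for each clause of a formula, so they are neither networks in our sense nor of bounded width. Hardness results for other succinctly described complexes include \cite{as,ck} for clique complexes and \cite{wang} for fermionic complexes on a line. Torsion and dependence on the field are known to occur for general digraphs \cite{chy,fi}. We know of no earlier work that locates a threshold in the width for these phenomena.

We take the Coxeter functor and its basic property from \cite{gp,bgp}, and we use one case of Gabriel's theorem \cite{gabriel}. Doing arithmetic by incidence constructions is an idea of von Staudt. The difficulty here is that only five subspaces can be kept at a time, and that every layer transforms all of them. The rank argument in Theorem~\ref{thm:five}(a) is the standard Hankel matrix test for weighted automata \cite{fliess}.

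\section{Preliminaries}

All vector spaces are finite-dimensional over a field $\K$. Standard basis vectors are written $e_i$.

\subsection{Path homology in the top degree}

The boundary of a sequence of vertices is
\[
\partial(v_0,\dots,v_p)=\sum_{i=0}^p(-1)^i(v_0,\dots,\widehat{v_i},\dots,v_p),
\]
where the empty sequence stands for $1\in\K$. If $\gamma$ has degree $p$, concatenation satisfies
\begin{equation}\label{eq:leibniz}
\partial(\gamma\gamma')=(\partial\gamma)\gamma'+(-1)^{p+1}\gamma(\partial\gamma').
\end{equation}
A chain is \emph{allowed} if it is a linear combination of directed paths. Reduced path homology is the space of allowed cycles modulo those that are boundaries of allowed chains \cite{glmy}.

A network $G$ of depth $L$ has no allowed chain of degree $L$ other than zero. Its top homology is therefore the space $Z(G)$ of linear combinations of input--output paths that are annihilated by $\partial$. Reversing all edges changes $\partial$ only by a sign in each degree, so it preserves $Z(G)$.

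\subsection{Systems of subspaces}

A \emph{system} $M=(Z;U_1,\dots,U_n)$ is a vector space with an ordered list of subspaces. Isomorphisms and direct sums are defined in the evident way. We put $\dim M=\dim Z$ and call $(\dim Z;\dim U_1,\dots,\dim U_n)$ the \emph{dimension vector}. We use two operations, both of which respect direct sums.

\emph{Meets.} For $B\subseteq[n]$ put $U_B=\bigcap_{v\in B}U_v$, with $U_\emptyset=Z$. For a list $F=(F_1,\dots,F_m)$ of subsets of $[n]$, put
\[
M_F=(Z;U_{F_1},\dots,U_{F_m}).
\]
In particular, a meet can reorder, repeat or drop subspaces. A composite of meets is a meet.

\emph{The Coxeter functor.} Define $\Phi(Z;T_1,\dots,T_m)$ to be $(Z';U'_1,\dots,U'_m)$, where
\begin{align*}
Z'&=\Big\{(t_1,\dots,t_m)\in\bigoplus_jT_j:\sum_jt_j=0\Big\},\\
U'_j&=\{t\in Z':t_j=0\}.
\end{align*}
Thus
\begin{equation}\label{eq:dim}
\dim Z'=\sum_j\dim T_j-\dim\sum_jT_j.
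\end{equation}

We need two classical facts, both valid over any field.
\begin{enumerate}
\item[(F1)] If $M$ is indecomposable, then $\Phi M$ is indecomposable or zero \cite{gp,bgp}.
\item[(F2)] An indecomposable system $(Z;T_1,\dots,T_4)$ with $T_1\subseteq T_2$ is one-dimensional, or is isomorphic to one of
\begin{gather*}
(\K^2;0,l,l',l''),\qquad(\K^2;l,l,l',l''),\\
(\K^2;l,\K^2,l',l''),
\end{gather*}
where $l,l',l''$ are distinct lines. This is Gabriel's theorem for the diagram $D_5$ \cite{gabriel,bgp}.
\end{enumerate}

\subsection{Layers as Coxeter functors}

The \emph{system of a network} is $M(G)=(Z(G);(U_v)_{v\in K_L})$, where $U_v$ consists of the cycles in which $v$ does not occur. For a single layer it is $\Phi(\K;\K,\dots,\K)$.

\begin{proposition}\label{prop:layer}
Let $G'$ be obtained from $G$ by adding a last layer $[m]$, in which vertex $j$ receives an edge from exactly the vertices of $K_L\setminus F_j$. Then $M(G')\cong\Phi(M(G)_F)$.
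\end{proposition}

\begin{proof}
An allowed top chain of $G'$ has a unique expression $\sum_j\gamma_j\,j$, where $\gamma_j$ is an allowed top chain of $G$ in which no vertex of $F_j$ occurs. By \eqref{eq:leibniz} its boundary is $\sum_j(\partial\gamma_j)j+(-1)^L\sum_j\gamma_j$. This vanishes if and only if $\gamma_j\in U_{F_j}$ for all $j$ and $\sum_j\gamma_j=0$. The vertex $j$ is absent if and only if $\gamma_j=0$.
\end{proof}

If no edge is missing, the new layer multiplies the dimension by $m-1$. This recovers the product $\prod_i(n_i-1)$ of \cite{cghy}.

\section{Networks of width four}

In this section every system has four subspaces and every list $F$ has four entries. We call $F$ a \emph{permutation} if its entries are the four singletons in some order. The plan is to show that indecomposable summands can grow only along a run of permutations, and that any other layer breaks them into pieces of dimension at most three.

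\medskip\noindent\textbf{Notation.} The following systems, with their subspaces in any order, are called \emph{small}.
\begin{itemize}
\item The systems $S_I$, $I\subseteq[4]$. Here the space is $\K$, and the $v$th subspace is $\K$ for $v\in I$ and $0$ otherwise.
\item The \emph{planar} systems: three distinct lines in $\K^2$, and a fourth subspace equal to $0$, to one of the lines, or to $\K^2$.
\item The \emph{spatial} systems: the coordinate axes of $\K^3$, and either the line $\langle(1,1,1)\rangle$ or the plane $x_1+x_2+x_3=0$.
\end{itemize}
For $|I|\ge3$ put $P_k(I)=\Phi^kS_I$. The \emph{rank data} of a system are the dimensions of all sums of at most four of the spaces $U_B$. The rank data of $M_F$ are among those of $M$. A sequence $f(k)$ is \emph{steady} if
\[
f(k+4)-2f(k+2)+f(k)=0\quad\text{for all }k\ge3,
\]
that is, if it is affine on each parity class from $k=3$ on.

\begin{lemma}\label{lem:orbits}
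Let $\mathcal L$ consist of the $11$ systems $S_I$ with $|I|\le2$, the $4$ planar systems with a zero subspace, the $6$ planar systems with a repeated line, and the systems $P_k(I)$ with $k\ge1$. If $X$ is small, then $\Phi X$ is zero or belongs to $\mathcal L$, by a rule independent of $\K$. The dimension vector of $\Phi^kX$ is independent of $\K$ and steady in $k$.
\end{lemma}

\begin{proof}
The definition of $\Phi$ gives the following.
\begin{itemize}
\item $\Phi S_I=0$ if $|I|\le1$, and $\Phi S_I=S_{[4]\setminus I}$ if $|I|=2$.
\item The planar system with $0$ in position $v$ goes to $S_{\{v\}}$.
\item A planar system with a repeated line goes to the one with the repetition in the other two positions.
\item The planar system with $\K^2$ in position $v$ is $P_1([4]\setminus\{v\})$.
\item The spatial system with four lines goes to $S_\emptyset$. The one with a plane in position $v$ goes to the planar system with $0$ in position $v$.
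\end{itemize}
So the sequence $\Phi^kX$ vanishes for $k\ge3$, or has period two, or runs through the $P_k(I)$ for some $I$. Up to order, the last systems have dimension vectors
\begin{align*}
P_k([4])&:\ (2k+1;\,k+1,k+1,k+1,k+1),\\
P_{2m}([3])&:\ (2m+1;\,m+1,m+1,m+1,m),\\
P_{2m+1}([3])&:\ (2m+2;\,m+1,m+1,m+1,m+2).
\end{align*}
We check this by induction, starting from $P_1(I)$, where it is immediate. By (F1), each $P_k(I)$ with $k\ge1$ is indecomposable of dimension at least two. Any three of its subspaces then span the whole space. Otherwise a hyperplane would contain those three, and a complementary line, chosen in the fourth subspace if possible, would split off as a summand. Hence each projection $Z'\to T_v$ is onto, and $\Phi$ sends the dimension vector $(d;t_1,\dots,t_4)$ to $(d';d'-t_1,\dots,d'-t_4)$ with $d'=\sum_vt_v-d$. The formulas follow.
\end{proof}

The next lemma gives two situations in which the rank data determine a system.

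\begin{lemma}\label{lem:split}
Let $M=(Z;T_1,\dots,T_4)$.
\begin{enumerate}
\item[(a)] If $T_1\subseteq T_2$, then $M$ is a direct sum of small systems. The multiplicities are fixed integer linear combinations of the rank data.
\item[(b)] Suppose that $T_1,T_2,T_3$ have dimension at most one and that their sum $W$ is direct. Put $D=T_4\cap W$. Then
\[
M\cong M_0\oplus S_{\{4\}}^{\,\dim T_4/D}\oplus S_\emptyset^{\,\dim Z/(W+T_4)},
\]
where $M_0$ is a direct sum of small systems determined by the numbers $\dim T_j$ for $j\le3$ and $\dim(T_4\cap\sum_{j\in J}T_j)$ for $J\subseteq[3]$.
\end{enumerate}
In both cases the rule is independent of $\K$.
\end{lemma}

\begin{proof}
(a) The summands are listed in (F2). For three subspaces put
\begin{align*}
\delta(V_1,V_2,V_3)={}&\sum_{\emptyset\ne J\subseteq[3]}(-1)^{|J|+1}\dim\bigcap_{j\in J}V_j\\
&-\dim(V_1+V_2+V_3).
\end{align*}
This number is additive over direct sums. In a space of dimension at most two, it is $1$ for three distinct lines and $0$ otherwise. If $m_1,m_2,m_3$ are the multiplicities of the three planar systems in (F2), it follows that
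\begin{align*}
\delta(T_2,T_3,T_4)&=m_1+m_2,\\
\delta(T_1,T_3,T_4)&=m_2+m_3,\\
\delta(T_1,T_2\cap T_3,T_2\cap T_4)&=m_3.
\end{align*}
This determines the $m_i$. After their contributions are subtracted, $\dim\bigcap_{j\in J}T_j$ counts the summands $S_I$ with $I\supseteq J$. M\"obius inversion gives the remaining multiplicities.

(b) Split off a complement of $D$ in $T_4$ and a complement of $W+T_4$ in $Z$. What remains is $M_0=(W;T_1,T_2,T_3,D)$. Use the nonzero $T_j$, $j\le3$, as coordinate axes of $W$. If $D=0$ or $D=W$, then $M_0$ splits along the axes. Otherwise $D$ is a line or a hyperplane. After rescaling the axes, its spanning vector or its defining equation has all coefficients in $\{0,1\}$. The listed dimensions determine the support of these coefficients. The axes in the support form one small summand, and each other axis forms a one-dimensional summand.
\end{proof}

\begin{lemma}\label{lem:cases}
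Let $Y=(Z;U_1,\dots,U_4)$ be of the form $\Phi X$, with $\dim(U_u\cap U_v)\le1$ for $u\ne v$. If $F$ is not a permutation, then after renumbering its subspaces, $Y_F$ satisfies one of the hypotheses of Lemma~\ref{lem:split}. The case and the renumbering can be chosen to depend only on $F$.
\end{lemma}

\begin{proof}
The elements of $Z$ are quadruples with sum zero. So $U_{F_j}=0$ whenever $|F_j|\ge3$, and then case (a) applies. It also applies if $F_i\subseteq F_j$ for some $i\ne j$.

Otherwise $F$ consists of four incomparable sets of size one or two. It cannot contain exactly two or three singletons, because too few pairs avoid them. So it consists either of one singleton and the three pairs avoiding it, or of four distinct pairs.

Regard the complement of each pair $F_j$ as an edge on the vertex set $[4]$. These edges form a star in the first case, and there are four of them in the second. In both cases three of them form a tree. A nonzero element of $U_{F_j}$ is nonzero in exactly the two coordinates at the ends of its edge. Removing leaves one at a time shows that the sum of the three corresponding subspaces is direct. Thus case (b) applies.
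\end{proof}

It remains to control the rank data of the large systems $P_k(I)$. We do this by reading a network backwards.

\begin{proposition}\label{prop:steady}
For $k\ge1$, the rank data of $P_k(I)$ are independent of $\K$ and steady in $k$. Any two of the four subspaces of $P_k(I)$ meet in dimension at most one.
\end{proposition}

\begin{proof}
Fix a list $F$. Define its transpose by $F^*_v=\{j:v\in F_j\}$, and put $X=P_1([4])_{F^*}$. The system $P_1([4])$ is the space of sum-zero vectors in $\K^4$, with its coordinate hyperplanes. Each intersection of these is spanned by vectors $e_u-e_v$, and two hyperplanes meet in a line. The rank data are thus ranks of oriented incidence matrices of graphs, which do not depend on $\K$. By Lemmas~\ref{lem:split} and~\ref{lem:cases}, either $X\cong P_1([4])$, or $X$ is a direct sum of small systems with multiplicities independent of $\K$. By Lemma~\ref{lem:orbits}, the dimension vector of $\Phi^kX$ is independent of $\K$ and steady.

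Now let $H$ be the following network with $k+1$ layers of size four. Each of its first $k-1$ edge sets omits exactly the pairs $(v,v)$. The last omits exactly the pairs $(v,j)$ with $v\in F_j$. By Proposition~\ref{prop:layer}, the number
\[
f_F(k)=\dim\Phi\big(P_k(I)_F\big)
\]
is the dimension of the space of top cycles of $H$ that use only vertices of $I$ in the first layer. By the same proposition, the reverse of $H$ has system $\Phi^kX$. Since $I$ omits at most one vertex, $f_F(k)$ is an entry of the dimension vector of $\Phi^kX$. So $f_F$ is independent of $\K$ and steady.

For $F=(B,B,[4],[4])$ we have $f_F(k)=\dim U_B$. Equation~\eqref{eq:dim} then expresses all the rank data as linear combinations of the $f_F$.

Finally, for $F=(\{u\},\{v\},[4],[4])$ we have $f_F(k)=\dim(U_u\cap U_v)$. In this case $X\cong S_{[4]\setminus\{u,v\}}\oplus S_\emptyset^2$, so $\Phi^kX$ is one-dimensional and $f_F(k)\le1$.
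\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
We first decompose $\Phi(Y_F)$ into members of $\mathcal L$, independently of $\K$, for every $Y\in\mathcal L$ and every $F$. There are three cases.

If $Y$ is one of the first $21$ members of $\mathcal L$, then $Y_F$ has dimension at most two and involves at most three distinct lines. It is small or a sum of two systems $S_I$, in a way that does not depend on $\K$. Lemma~\ref{lem:orbits} applies.

If $Y=P_k(I)$ and $F$ is a permutation, then $\Phi(Y_F)\cong P_{k+1}(I')$, where $I'$ is the corresponding relabelling of $I$.

Suppose that $Y=P_k(I)$ and that $F$ is not a permutation. By Proposition~\ref{prop:steady} and Lemmas~\ref{lem:split} and~\ref{lem:cases}, $Y_F$ is a direct sum of small systems with multiplicities independent of $\K$. These multiplicities are steady in $k$. In case (a) this is because they are linear in the rank data. In case (b) the two exponents are linear in the rank data. So are the numbers that determine $M_0$, and as these are at most $3$, they are constant on each parity class for $k\ge3$. By Lemma~\ref{lem:orbits}, the multiplicities in $\Phi(Y_F)$ are steady too.

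These decompositions define an endomorphism $A_F$ of the free abelian group on $\mathcal L$. Let $\mathcal R$ be the subgroup generated by the elements
\[
[P_{k+4}(I)]-2[P_{k+2}(I)]+[P_k(I)],\qquad k\ge3.
\]
If $F$ is a permutation, $A_F$ sends each of these to another. Otherwise it sends each of them to zero. The homomorphism $\dim$ also vanishes on $\mathcal R$. The quotient by $\mathcal R$ is free, with a basis consisting of the first $21$ members of $\mathcal L$ and the $P_k(I)$ with $1\le k\le6$. There are five choices of $I$, so its rank is $51$.

Let $A(E)$ be the matrix of $A_F$ on this quotient, where $F_j=\{v:(v,j)\notin E\}$. Let $r=[P_1([4])]$, and let $\ell$ represent $\dim$. Proposition~\ref{prop:layer} gives \eqref{eq:product}. The matrices come from a fixed finite list, so the product can be evaluated from right to left within the stated bounds.
\end{proof}

\section{Networks of width five}

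A \emph{program} is a finite sequence of meets and applications of $\Phi$ in which no system has more than five subspaces. Programs respect isomorphisms and direct sums. Suppose that a program starts from the space $\K$ with no subspaces and ends with $\Phi$. By Proposition~\ref{prop:layer}, its output is the system of a network of width at most five, with one layer for each $\Phi$. Below, a \emph{fixed} program is one that depends neither on the field nor on the parameters of its input.

\medskip\noindent\textbf{Notation.} For an endomorphism $\lambda$ of a space $N$, put $\gr\lambda=\{(n,\lambda n):n\in N\}$. Define
\begin{align*}
\Gamma(\lambda_1,\dots,\lambda_4)&=(N\oplus N;\gr\lambda_1,\dots,\gr\lambda_4,0\oplus N),\\
Q(\lambda)&=(N\oplus N;\gr0,\gr1,\gr\lambda,0\oplus N).
\end{align*}
When $N=\K$, these are the lists of points $(\lambda_1,\dots,\lambda_4,\infty)$ and $(0,1,\lambda,\infty)$ on the projective line. Lists related by a M\"obius transformation give isomorphic systems. Indices in $[4]$ are read cyclically, and
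\[
C=(\{3,4\},\{4,1\},\{1,2\},\{2,3\},\{5\}).
\]

Our first step converts four points into their cyclic differences.

\begin{lemma}\label{lem:diff}
Put $x_k=\lambda_{k+1}-\lambda_k$. The program consisting of $\Phi$, the meet $C$, and $\Phi$ takes $\Gamma(\lambda_1,\dots,\lambda_4)$ to the space
\[
R=\Big\{c\in N^4:\sum_kx_kc_k=0\Big\}
\]
with the subspaces $U_k=\{c_k=0\}$ for $k\le4$ and $U_5=\{c_1=c_2=c_3=c_4\}$.
\end{lemma}

\begin{proof}
The first $\Phi$ gives the space $\{n\in N^4:\sum_kn_k=0\}$, with the subspaces $\{n_k=0\}$ and $\{\sum_k\lambda_kn_k=0\}$. The meet $C$ keeps the last of these. For $k\le4$, its $k$th subspace consists of the vectors with $-c_k$ in position $k$, $c_k$ in position $k+1$, and zeros elsewhere, where $c_k\in N$. The sum of four such vectors has entries $c_{k-1}-c_k$. It lies in the fifth subspace if and only if $\sum_kx_kc_k=0$, and it is zero if and only if all the $c_k$ are equal.
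\end{proof}

Exchanging two differences and converting back moves one of the points.

\begin{lemma}\label{lem:reflect}
Let $N=\K$, and suppose that $\lambda_k\ne\lambda_{k+1}$ for all $k\in[4]$. A fixed program, beginning with that of Lemma~\ref{lem:diff}, takes $\Gamma(\lambda_1,\lambda_2,\lambda_3,\lambda_4)$ to $\Gamma(\lambda_1,\ \lambda_1-\lambda_2+\lambda_3,\ \lambda_3,\ \lambda_4)$.
\end{lemma}

\begin{proof}
In the coordinates $y_k=x_kc_k$, the output of Lemma~\ref{lem:diff} is the space $\{y\in\K^4:\sum_ky_k=0\}$, with its four coordinate hyperplanes and the line $\langle(x_1,x_2,x_3,x_4)\rangle$. Exchange the first two hyperplanes. Up to isomorphism, this replaces the line by $\langle x'\rangle$, where $x'=(x_2,x_1,x_3,x_4)$. Note that $x'_k=\mu_{k+1}-\mu_k$, where $\mu$ is the quadruple we wish to obtain.

Take the meet consisting of the four lines $\langle e_k-e_{k-1}\rangle$ and $\langle x'\rangle$, and apply $\Phi$. A relation $\sum_km_k(e_k-e_{k-1})+nx'=0$ says that $\mu_kn-m_k$ has a value $m$ independent of $k$. So $(n,m)$ are coordinates on the space of relations. The condition $m_k=0$ defines $\gr\mu_k$, and $n=0$ defines $0\oplus\K$.
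\end{proof}

\begin{proposition}\label{prop:arith}
For each of the following maps $f$, a fixed program takes $Q(z)$ to $Q(f(z))$ for all $z\in\K$ that satisfy the stated condition.
\begin{enumerate}
\item[(i)] $f(z)=1-z$, with no condition.
\item[(ii)] $f(z)=1/z$ or $z+1$, for $z\ne0$.
\item[(iii)] $f(z)=z^2$, for $z\ne0,-1$.
\item[(iv)] $f(z)=2z$ or $z/2$, for $z\ne0,\pm1$ and $\operatorname{char}\K\ne2$.
\end{enumerate}
\end{proposition}

\begin{proof}
The maps $1-z$ and $1/z$ come from reordering the four points. For the others we use Lemma~\ref{lem:reflect}, reordering the finite points between applications:
\begin{align*}
(1,\,0,\,z,\,0)&\longmapsto(1,\,1+z,\,z,\,0),\\
(z,\,1,\,1+z,\,0)&\longmapsto(z,\,2z,\,1+z,\,0),\\
(0,\,z,\,1+z,\,2z)&\longmapsto(0,\,1,\,1+z,\,2z).
\end{align*}
The first step requires only $z\ne0$, and dropping the point $z$ from its output gives $Q(z+1)$. Dropping $\infty$ instead gives $Q(z^2)$, because for $z\ne0,-1$ the M\"obius map $s\mapsto zs/(1+z-s)$ sends $(0,1,z,1+z)$ to $(0,1,z^2,\infty)$. Under the conditions in (iv), all three steps are valid, and they give $Q(2z)$. To halve, we invert, double and invert again.
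\end{proof}

The next program produces two summands from one. This is what lets a network carry exponentially many numbers at once.

\begin{proposition}\label{prop:root}
Let $\operatorname{char}\K\ne2$ and $z\in\K\setminus\{0,\pm1\}$. A fixed program takes $Q(z^2)$ to $Q(z)\oplus Q(-z)$.
\end{proposition}

\begin{proof}
Put $w=1-z^2$. After reordering, $Q(z^2)$ consists of the lines in $\K^2$ spanned by
\[
u_1=(1,0),\quad u_2=(0,1),\quad u_3=(1,1),\quad u_4=(w,1).
\]
Adjoin the whole plane as a fifth subspace, apply $\Phi$, and take the meet $C$. The result is $\K^4$, with the four planes $\langle e_k,e_{k+1}\rangle$ and the plane $\{a:\sum_ka_ku_k=0\}$.

Since $w\ne1$, we may define coordinates $(n,m)\in\K^2\oplus\K^2$ on $\K^4$ by
\[
\sum_ka_ku_k=n_1u_3+n_2u_4,\qquad m=(a_3,a_4).
\]
The fifth plane is $\{n=0\}$. The first four are, in order, the graphs of $0,B_1,1,B_2$, where
\[
B_1=\begin{pmatrix}1&w\\0&0\end{pmatrix},\qquad
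B_2=\begin{pmatrix}0&0\\1&1\end{pmatrix}.
\]
The matrix $Y=B_1-B_2$ has trace $0$ and determinant $-z^2$. Hence it is diagonalizable with eigenvalues $\pm z$, and $Y-1$ is invertible.

Reorder to obtain $\Gamma(0,1,B_1,B_2)$, and apply Lemma~\ref{lem:diff}. The space $R$ is given by
\[
c_1+(B_1-1)c_2-Yc_3-B_2c_4=0.
\]
Take the meet $(U_1,\ U_5,\ U_2\cap U_4,\ U_3)$. To decompose it, put $R_0=\{c\in R:c_2=c_4\}$ and $V=U_1\cap U_3$. On $R_0$ the equation reads
\[
(1-Y)c_2=c_1-Yc_3,
\]
so $(c_3,c_1)$ are coordinates on $R_0$, and $R=R_0\oplus V$. The subspaces $U_5$ and $U_2\cap U_4$ lie in $R_0$, where they are $\gr1$ and $\gr Y$. The subspaces $U_1$ and $U_3$ contain $V$, and they meet $R_0$ in $\gr0$ and $0\oplus\K^2$. We have therefore obtained
\[
Q(z)\oplus Q(-z)\oplus(V;V,0,0,V).
\]

It remains to remove the last summand. List the four subspaces in the order $1,2,4,2,3$, and run the program of Lemma~\ref{lem:reflect}. On each summand $Q(\pm z)$ the input is isomorphic to some $\Gamma(\lambda_1,\lambda_2,\lambda_3,\lambda_2)$ with $\lambda_1,\lambda_2,\lambda_3$ distinct. Only the second point moves, so dropping it and reordering recovers $Q(\pm z)$. On the last summand the input is $(V;V,0,V,0,0)$. After the first $\Phi$, its first and third subspaces are zero. The meet $C$ then makes the first four subspaces zero, and the second $\Phi$ gives the zero system.
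\end{proof}

Our last construction works in every characteristic. Let $J_a$ be the nilpotent Jordan block of size $a$.

\begin{proposition}\label{prop:jordan}
For every $a\ge1$ there is a network $G_a$ of width at most five with $M(G_a)\cong Q(J_a)$ over every field.
\end{proposition}

\begin{proof}
Work in $\K^k$, with $e_0=0$. For $\epsilon\in\{0,1\}$, let $V_\epsilon$ be spanned by the $e_i$, and $W_\epsilon$ by the $e_i+e_{i-1}$, where $i\in[k]$ and $i\equiv\epsilon\pmod2$. Then $\K^k=V_0\oplus V_1=W_0\oplus W_1$. Put
\[
M_k=(\K^k;V_0,V_1,W_0,W_1,\langle e_k\rangle).
\]
The system $M_1$ is a meet of $\Phi(\K;\K,\K)=(\K;0,0)$.

Up to signs, an element of $\Phi M_k$ is an identity $v_0+v_1=w_0+w_1+se_k$ with $v_\epsilon\in V_\epsilon$ and $w_\epsilon\in W_\epsilon$. Sending it to
\[
v_0+v_1+se_{k+1}=w_0+w_1+s(e_{k+1}+e_k)
\]
is an isomorphism onto $\K^{k+1}$. Each subspace of $M_{k+1}$ is defined by the vanishing of some of $v_0,v_1,w_0,w_1,s$. So $M_{k+1}$ is a meet of $\Phi M_k$.

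On reaching $M_{2a}$, drop the fifth subspace and apply $\Phi$ once more. This only exchanges $V_0$ with $V_1$ and $W_0$ with $W_1$. Identify both $V_1$ and $V_0$ with $\K^a$ by their ordered bases. Then $(\K^{2a};V_1,W_0,W_1,V_0)$ is $Q(J_a)$, and we number the last layer accordingly.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:five}]
(a) Let $G_{a,b}$ consist of $G_a$ followed by the reverse of $G_b$. Join vertex $u$ of the last layer of $G_a$ to vertex $v$ of the last layer of $G_b$ exactly when $u\ne v$. By \eqref{eq:leibniz}, a top cycle is an element $x\in Z(G_a)\otimes Z(G_b)$ that uses no missing edge. This means that $x$ maps to zero in $(Z(G_a)/U_v)\otimes(Z(G_b)/U_v)$ for each $v\in[4]$.

Using Proposition~\ref{prop:jordan}, write $x$ as four blocks $x_{ij}\in\K^a\otimes\K^b$, with $i,j\in\{1,2\}$. The quotient map for $\gr\lambda$ is $(n,m)\mapsto m-\lambda n$, and that for $0\oplus N$ is $(n,m)\mapsto n$. So the four conditions amount to
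\begin{gather*}
x_{11}=x_{22}=0,\qquad x_{21}=-x_{12},\\
(J_a\otimes1-1\otimes J_b)\,x_{12}=0.
\end{gather*}
The solutions are the intertwiners between two nilpotent Jordan blocks of sizes $b$ and $a$. Hence
\[
\btop(G_{a,b};\K)=\min(a,b).
\]
A product formula of size $s$ would express this number as a row vector of length $s$ depending only on $b$, times a column vector depending only on $a$. The matrix $(\min(a,b))_{1\le a,b\le s+1}$ would then be singular. But its determinant is $1$.

(b) The system $\Phi(\K;\K,\K,\K)$ consists of three distinct lines in a plane. Repeating one of them gives $Q(1)$. Following the binary expansion of $p$, we can reach $p$ from $1$ in $O(\log p)$ steps, each of the form $z\mapsto z+1$ with $1\le z<p$, or $z\mapsto2z$ with $2\le z\le(p-1)/2$. These steps satisfy the conditions of Proposition~\ref{prop:arith} over both $\mathbb Q$ and $\mathbb F_p$. Thus a single program produces $Q(p)$ over both fields.

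Now apply the following \emph{zero test}: keep only the first and third subspaces, and apply $\Phi$. On $Q(z)$ its output has dimension $1$ if $z=0$, and $0$ otherwise. This gives the required network.

(c) Call a rational number \emph{safe} if its reduced denominator is divisible by $3$. Safe numbers remain safe under negation, doubling, halving and adding $1$. They satisfy all the conditions of Propositions~\ref{prop:arith} and~\ref{prop:root}.

For an integer $0\le a<2^d$, there is a program of length $O(d)$ that takes $Q(z)$ to $Q(z+a)$ for every safe $z$. It halves $d$ times. Then, for each of the $d$ binary digits of $a$, starting with the most significant, it doubles and adds the digit. If we precede this by squaring and by Proposition~\ref{prop:root}, we get a program
\begin{equation}\label{eq:branch}
Q(z)\longmapsto Q(z+a)\oplus Q(-z+a).
\end{equation}

Put $a_{n+1}=|2t-\sum_{i\le n}a_i|$. Produce $Q(1/3)$ from $Q(1)$ by adding $1$ twice and inverting. Then run \eqref{eq:branch} for $a=a_1,\dots,a_{n+1}$. By induction, the result is the direct sum of the systems $Q(z_\eta)$ over all $\eta=(\eta_0,\dots,\eta_n)\in\{\pm1\}^{n+1}$, where
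\[
z_\eta=\frac{\eta_0}{3}+\sum_{i=1}^n\eta_ia_i+a_{n+1}.
\]
Next apply
\[
z\longmapsto\frac1z\longmapsto1-\frac1z\longmapsto2-\frac1z\longmapsto3-\frac1z .
\]
These steps are valid because a safe number is not $0$, $1$ or $1/2$. Finish with the zero test.

The top Betti number of the resulting network is the number of $\eta$ with $z_\eta=1/3$. This equation holds if and only if $\eta_0=1$ and $\sum_{i=1}^n\eta_ia_i=-a_{n+1}$. Changing the signs of $\eta_1,\dots,\eta_n$ if necessary, we are counting the solutions of $\sum_{i=1}^n\eta_ia_i=2t-\sum_{i=1}^na_i$. These correspond to the subsets $\{i:\eta_i=1\}$ with sum $t$.

The network is a concatenation of $O(nb)$ fixed programs read off from the binary digits of $a_1,\dots,a_{n+1}$. Since \textsc{Subset Sum} is NP-complete \cite{karp} and its counting version is \#P-complete \cite{simon}, the hardness statements follow.
\end{proof}

\section{Discussion}

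For a weighted network of width at most four, Theorem~\ref{thm:four} makes the top-degree part of the analysis proposed in \cite{cghy} possible in polynomial time. Each weight threshold and each window of at least two layers gives a network to which \eqref{eq:product} applies. There are no boundaries in the top degree, so adding edges induces injections on homology. The Betti numbers at the various thresholds therefore determine the whole top-degree barcode.

Every pruned network arises by thresholding suitable weights on a fully-connected one. By Theorem~\ref{thm:five}, unless $\mathrm P=\mathrm{NP}$, the same analysis over $\mathbb R$ has no polynomial-time algorithm at width five. Since even nonvanishing is hard, this includes approximation within any multiplicative factor. These are worst-case statements about deep networks. They do not say that training produces hard instances.

The results also apply to ordinary homology. The input--output paths of a network are the $(L-1)$-simplices of the order complex of its reachability order, which is the directed flag complex of its transitive closure. The boundary maps agree and there are no larger simplices. Both theorems therefore hold for the homology of these complexes in degree $L-1$.

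Two questions remain open. We have not shown that the Betti numbers below the top degree can all be computed in polynomial time at width four. There a cycle can involve many overlapping windows, which Proposition~\ref{prop:layer} does not describe. We have also proved hardness only in characteristic zero. Over a fixed finite field, Theorem~\ref{thm:five}(a) excludes a product formula at width five, but it does not exclude other efficient algorithms.

\begin{thebibliography}{99}

\bibitem{han} S.~Han, J.~Pool, J.~Tran, and W.~Dally, ``Learning both weights and connections for efficient neural networks,'' in \emph{NeurIPS}, 2015.

\bibitem{frankle} J.~Frankle and M.~Carbin, ``The lottery ticket hypothesis: Finding sparse, trainable neural networks,'' in \emph{ICLR}, 2019.

\bibitem{glmy} A.~Grigor'yan, Y.~Lin, Y.~Muranov, and S.-T.~Yau, ``Homologies of path complexes and digraphs,'' arXiv:1207.2834, 2012.

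\bibitem{cm} S.~Chowdhury and F.~M\'emoli, ``Persistent path homology of directed networks,'' in \emph{SODA}, 2018.

\bibitem{cghy} S.~Chowdhury, T.~Gebhart, S.~Huntsman, and M.~Yutin, ``Path homologies of deep feedforward networks,'' arXiv:1910.07617, 2019.

\bibitem{gp} I.~M.~Gelfand and V.~A.~Ponomarev, ``Problems of linear algebra and classification of quadruples of subspaces in a finite-dimensional vector space,'' \emph{Colloq. Math. Soc. J\'anos Bolyai}, vol.~5, pp.~163--237, 1972.

\bibitem{dlw} T.~K.~Dey, T.~Li, and Y.~Wang, ``An efficient algorithm for 1-dimensional (persistent) path homology,'' \emph{Discrete Comput. Geom.}, vol.~68, 2022.

\bibitem{zc} Z.~Zhu and Z.~Chi, ``Recursive computation of path homology for stratified digraphs,'' arXiv:2412.05684, 2024.

\bibitem{russold} F.~Russold, ``The complexity of computing homology and homotopy groups of finite topological spaces,'' arXiv:2612.05892, 2026.

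\bibitem{as} M.~Adamaszek and J.~Stacho, ``Complexity of simplicial homology and independence complexes of chordal graphs,'' \emph{Comput. Geom.}, vol.~57, 2016.

\bibitem{ck} M.~Crichigno and T.~Kohler, ``Clique homology is $\mathrm{QMA}_1$-hard,'' arXiv:2209.11793, 2022.

\bibitem{wang} Y.~Wang, ``The fermionic cohomology problem is $\mathrm{QMA}_1$-complete on a line,'' arXiv:2612.00956, 2026.

\bibitem{chy} S.~Chowdhury, S.~Huntsman, and M.~Yutin, ``Path homology and temporal networks,'' arXiv:2008.11885, 2020.

\bibitem{fi} X.~Fu and S.~O.~Ivanov, ``Path homology of digraphs without multisquares and its comparison with homology of spaces,'' arXiv:2407.17001, 2024.

\bibitem{bgp} I.~N.~Bernstein, I.~M.~Gelfand, and V.~A.~Ponomarev, ``Coxeter functors and Gabriel's theorem,'' \emph{Russian Math. Surveys}, vol.~28, no.~2, pp.~17--32, 1973.

\bibitem{gabriel} P.~Gabriel, ``Unzerlegbare Darstellungen I,'' \emph{Manuscripta Math.}, vol.~6, pp.~71--103, 1972.

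\bibitem{fliess} M.~Fliess, ``Matrices de Hankel,'' \emph{J. Math. Pures Appl.}, vol.~53, pp.~197--222, 1974.

\bibitem{karp} R.~M.~Karp, ``Reducibility among combinatorial problems,'' in \emph{Complexity of Computer Computations}, pp.~85--103, 1972.

\bibitem{simon} J.~Simon, ``On the difference between one and many,'' in \emph{ICALP}, pp.~480--491, 1977.

\end{thebibliography}

\end{document}
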